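# Exact Competitive Ratios for Online Container Scheduling with Sublinear Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Li and Wu schedule chains of containers that arrive by a Poisson process of rate $\lambda$ over $T$ slots, with i.i.d. types from an unknown distribution. Their near-optimal online guarantee needs a capacity ratio $C$ at least linear in $\lambda T$. We determine how far this exponent can be lowered, and what is achievable below that point. Let $C=\lceil(\lambda T)^\alpha\rceil$, let job windows have at most $\gamma T$ slots, and require all work to end by slot $T$. Fix $\lambda$ and $\alpha,\gamma\in(0,1]$, and let $T\to\infty$. Put $s=\lfloor1/\alpha\rfloor$ and $k=\lceil1/\gamma\rceil$, and exclude the boundary cases where $1/\alpha$ is an integer or $1/\gamma$ is an integer above 1. For chains of any length on at most $T$ resource types, the optimal competitive ratio tends to $\max\{1-1/k,\,1/s\}$. If the number of resource types, the chain length and the spread of container sizes are bounded, the ratio $1/(1+k^{-1}+\dots+k^{1-s})$ is asymptotically achievable. Three-container chains on a large constant number of resource types match this bound arbitrarily closely. Thus the optimal ratio tends to 1 exactly when $\alpha>1/2$, although every $\alpha>0$ suffices when the distribution is known.**

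***Index Terms*—Cloud Computing; Online Scheduling; Competitive Analysis; Lower Bounds.**

## I. INTRODUCTION

A container service runs jobs made of dependent subtasks, each with its own resource profile. When demand exceeds capacity, the provider must choose which jobs to serve, often before it knows the job mix.

Zhou, Li and Wu [13] study this problem under Poisson arrivals and i.i.d. job types. Their Theorem 4 gives a competitive ratio of $1-23\epsilon_2$. Among other conditions, it requires $C\ge4\lambda T/\epsilon_2^2$, where $C$ is the ratio of capacity to the largest demand. At that capacity, all jobs of the horizon typically fit at once. Online packing with i.i.d. requests needs only logarithmic capacity [4], [9], so one might expect the factor $\lambda T$ to be removable.

We show that it can be lowered essentially to its square root. It can be lowered no further if job windows may occupy any fixed fraction $\gamma$ of the horizon. The paper [13] assumes informally that windows are much shorter than $T$, and $\gamma$ makes this assumption quantitative.

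We work in the asymptotic regime of the abstract, with its boundary cases excluded, and write
$$Z=1+k^{-1}+\dots+k^{1-s}.$$

**First**, for chains of any length on at most $T$ resource types, the optimal ratio tends to $\max\{1-1/k,1/s\}$.

**Second**, when the number of resource types, the chain length and the spread of container sizes are bounded by constants, the ratio $1/Z$ is achievable. No larger ratio holds for all such constants, even with three containers per job and 0/1 demands. For example, when $1/2<\gamma<1$, the ratio takes the values $1,\ 2/3,\ 4/7,\dots$ as $\alpha$ falls through $1/2,\ 1/3,\dots$.

**Third**, for algorithms that fix each schedule on arrival, the square-root threshold already appears with one resource and one container per job.

Our algorithm runs in polynomial time, fixes each schedule on arrival, and never exceeds a capacity. The lower bounds in the first two results also apply to algorithms that may abandon jobs.

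The source of the loss is that an optimal schedule can fit the horizon so tightly that it needs some very early jobs. Which early jobs are right can depend on rare types that have not yet appeared. An algorithm can start at once and ignore those types, or wait and lose the tight fit. Our main lemma shows that, on bounded instances, waiting costs only a $1/k$ fraction of the value that a smaller sample could have secured. Our main construction shows that this trade-off can be forced at $s$ time scales simultaneously.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV gives the algorithm, Sec. V proves the lower bounds, and Sec. VI concludes.

## II. RELATED WORK

For online packing with i.i.d. or randomly ordered requests, a capacity logarithmic in the number of constraints gives a ratio close to 1 [4], [9], and such a capacity is necessary [1]. These results do not apply here. A job's arrival time determines which constraints it touches, so the requests are not exchangeable even though their types are.

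For reusable resources, Levi and Radovanović [11] obtain near-optimal policies when the distribution is known. Zhang and Cheung [12] allow an unknown distribution. Their learning error vanishes as the horizon grows with the other parameters fixed. Ghuge *et al.* [7] handle non-identical requests with polylogarithmic capacity, given one advance sample of each request; see also Faw *et al.* [5] on allocation from samples. Our algorithm receives no advance samples.

The closest model is the temp secretary problem of Fiat *et al.* [6], which has adversarial values and uniform arrival times. For a common duration $\gamma$ and packing constraints, Kesselheim and Tönnis [10] obtain a ratio approaching $1/(1+\gamma)$ at large capacity. For different durations on one resource they obtain $1/4-\Theta(\sqrt\gamma)$. Their contracts may outlast the horizon, so the constants are not directly comparable with ours. None of these works determines the optimal ratio at fixed $\gamma$ and polynomial capacity, or shows that polynomial capacity is necessary.

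We borrow three ideas. Geometrically separated time scales, with rarer items mattering at later scales, come from the discounted secretary problem of Babaioff *et al.* [2]; see also Im and Wang [8]. Our Theorem 3 is a large-capacity adaptation of that argument. Solving an LP on past requests together with the current one is due to Kesselheim *et al.* [9]. Averaging the resulting policies is an online-to-batch conversion [3]. The main new ingredients are Lemma 4 and the constructions in Theorems 4 and 5.

## III. SYSTEM MODEL

There are $T$ slots and $K\le T$ resource types. We scale each resource so that its capacity is $C$ and all demands lie in $[0,1]$. Intervals denote sets of integer slots, and $[X]=\{1,\dots,X\}$.

Each slot receives an independent Poisson($\lambda$) number of jobs. Their types are i.i.d. from a finitely supported distribution $P$, and we call $\lambda P(\theta)$ the *rate* of type $\theta$. A type specifies a window length $D_\theta\le D$ and a chain of at most $N$ subtasks. Each subtask has a length, a demand vector and a nonnegative value.

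A job arriving in slot $a$ may use the slots $[a,a+D_\theta-1]\cap[T]$. A *schedule* $l$ selects a prefix of $\eta\ge1$ subtasks and assigns them slot sets $Y_1,\dots,Y_\eta$ of the required sizes, with $\max Y_i<\min Y_{i+1}$. It earns the total value $b_l$ of that prefix and uses $f_l^\kappa(t)$ units of resource $\kappa$ in slot $t$. Thus preemption and partial execution are allowed, as in [13].

An *online algorithm* knows the parameters but not $P$. In each slot it decides what to run, using only the arrivals up to and including that slot. It is *committed* if it rejects each job or fixes its schedule on arrival. Its competitive ratio is the infimum of $E[ALG]/E[OPT]$ over instances, where $OPT$ is the hindsight optimum.

Throughout, $\lambda>0$ and $\alpha,\gamma\in(0,1]$ are fixed, $T\to\infty$, and the remaining parameters are as in Table I. All $o(1)$ terms are uniform in $P$. A class of instances is *bounded* if $K$ and $N$ are constants and every container needs at least a constant amount $\rho>0$ of some resource.

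TABLE I: Summary of Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $C$ | $\lceil(\lambda T)^\alpha\rceil$ | $D$ | $\lfloor\gamma T\rfloor$ |
| $s$ | $\lfloor1/\alpha\rfloor$ | $k$ | $\lceil1/\gamma\rceil$ |
| $Z$ | $\sum_{j=0}^{s-1}k^{-j}$ | $\epsilon$ | $1/\ln T$ |

Let $x_\theta(a,l)\ge0$ be the probability of giving schedule $l$ to a type-$\theta$ job that arrives in slot $a$. Define $F(U,\tau)$ as the optimum of the following LP:

$$\text{maximize}\quad\lambda\sum_\theta P(\theta)\sum_{a,l}b_l\,x_\theta(a,l)\tag{1}$$

subject to:

$$\lambda\sum_\theta P(\theta)\sum_{a,l}f_l^\kappa(t)\,x_\theta(a,l)\le C,\quad\forall\kappa,t,\tag{1a}$$

$$\sum_lx_\theta(a,l)\le1,\quad\forall\theta,a,\tag{1b}$$

$$\sum_{a,l}x_\theta(a,l)\le U,\quad\forall\theta,\tag{1c}$$

$$x_\theta(a,l)=0,\quad\forall\theta,l,\ \forall a\le\tau.\tag{1d}$$

A *plan* is any $x\ge0$ satisfying (1b). The left sides of (1a) and (1c) are its *load* and its *usage*. We view a plan as a collection of planned jobs $(\theta,a,l)$ with *weights* $\lambda P(\theta)x_\theta(a,l)$. Limiting usage prevents a plan from relying heavily on a rare type. Put $LP=F(T,0)$.

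To *follow* a plan, let each arriving job independently request schedule $l$ with probability $x_\theta(a,l)$, and grant the request if it fits.

*Lemma 1:* Following a plan of load at most $C'\le C$ with capacity $C'+\epsilon C$ earns a $1-o(1)$ fraction of its value in expectation. Moreover, $(1-o(1))LP\le E[OPT]\le LP$.

*Proof:* The requests form a Poisson process. Given one request, the others therefore have the original law. Their load on a fixed resource and slot is compound Poisson, with jumps at most 1 and mean at most $C'$. It exceeds $C'+\epsilon C-1$ with probability $\exp(-\Omega(\epsilon^2C))$. A union bound over the $KT$ constraints proves the first claim.

Applying that claim to an optimal plan scaled by $1-\epsilon$ gives the lower bound on $E[OPT]$. Averaging the hindsight optimum over inputs gives a feasible plan, which proves the upper bound. □

In particular, an algorithm that knows $P$ has ratio $1-o(1)$.

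## IV. ONLINE SCHEDULING FRAMEWORK

### A. An Algorithm with a Random Waiting Time

Put $\beta=1/(s+1)$ and $\delta=(\alpha-\beta)/2$, so that $0<\delta\le\beta/2$. For $j\in[s]$, define
$$\tau_j=\lceil T^{j\beta-\delta}\rceil,\qquad U_j=\lceil T^{(j+1)\beta}\rceil,$$
and let $U_0=\tau_1$. Then $U_s=T$, $T^\delta\le\tau_j=O(T^{1-\beta})$, and
$$\tau_1=O(CT^{-\delta}),\qquad\frac{U_j}{\tau_j}=O(CT^{-\delta}),\qquad\frac{\tau_j}{U_{j-1}}=O(T^{-\delta})\ \text{ for }j\ge2.\tag{2}$$

Write $F_j=F(U_j,0)$ and $G_j=F(U_j,\tau_j)$, so $F_s=LP$. Strategy $j$ observes the first $\tau_j$ slots and then aims for $G_j$.

For a multiset $S$ of types, let $x^S$ be an optimal solution of (1) with the empirical distribution of $S$, capacity $(1-5\epsilon)C$, $U=U_j$ and $\tau=\tau_j$. Ties are broken by a rule that depends only on the multiset.

**Algorithm 1** Scheduling after a random wait

**Input:** probabilities $\pi_1,\dots,\pi_s$

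1. Split each resource into a small pool of size $2\epsilon C$ and a main pool of size $(1-2\epsilon)C$.
2. Draw $j$ with probability $\pi_j$, and set $m=\lfloor\lambda\tau_j/4\rfloor$.
3. Each job arriving by slot $\tau_1$ requests to start at once and run the longest prefix that can finish. Grant the request if it fits in the small pool.
4. Reject all jobs arriving in $(\tau_1,\tau_j]$.
5. If fewer than $2m$ jobs have arrived by slot $\tau_j$, reject all later jobs. Otherwise let $\theta_1,\dots,\theta_{2m}$ be the first $2m$ types.
6. For each job of type $\theta$ arriving in a slot $a>\tau_j$, draw $i$ uniformly from $(m,2m]$ and set $S=\{\theta_1,\dots,\theta_{i-1},\theta\}$. Request $l$ with probability $x^S_\theta(a,l)$. Grant the request if it fits in the main pool.

### B. Theoretical Analysis

*i) Running time and feasibility.*

*Theorem 1:* Algorithm 1 is committed, respects all capacities, and takes time polynomial in $T$ and the input length.

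*Proof:* The first two claims hold by construction. A schedule is a path in an acyclic graph whose states record the slot and the number of work units completed. Hence (1) is a polynomial-size flow LP with side constraints, and a schedule can be sampled by following the flow. □

*ii) Learning.*

*Lemma 2:* Given $j$, Algorithm 1 earns at least $(1-o(1))(F_0+G_j)$ in expectation.

*Proof:* See the Appendix. □

*iii) The cost of waiting.*

*Lemma 3:* For $j\in[s]$ and large $T$, we have $G_j\ge F_j-F_{j-1}$ and $G_j\ge(1-1/k)F_j$.

*Proof:* Take an optimal plan for $F_j$ and write $\tau=\tau_j$. Its jobs arriving by slot $\tau$ form a feasible plan of usage at most $\tau\le U_{j-1}$. Dropping them proves the first bound.

For the second bound, we delete a random block of slots. Put $\xi=(1-(k-1)\gamma)/2>0$. Draw $c_0\in\{0,\dots,\lfloor\xi T\rfloor\}$ and $h\in\{0,\dots,k-1\}$ uniformly and independently. Let
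$$c=c_0+h(D+\tau),\qquad B=(c,c+\tau].$$
For large $T$ we have $B\subseteq[T]$. Define $\phi(t)=t+\tau$ for $t\le c$, and $\phi(t)=t$ for $t>c+\tau$. This is an increasing bijection from $[T]\setminus B$ to $(\tau,T]$.

The *span* of a planned job runs from its arrival to its last executed slot. Call the job *cut* if its span meets $B$. For fixed $c_0$, a span meets at most one of the $k$ possible blocks. So each job is cut with probability at most $1/k$.

Drop the cut jobs. Move the arrival and the schedule of every other job by $\phi$. The result satisfies (1a)–(1d) and has expected value at least $(1-1/k)F_j$. □

On bounded classes, the two savings in Lemma 3 can be had together.

*Lemma 4:* On a bounded class, $G_j\ge(1-o(1))F_j-F_{j-1}/k$ for $2\le j\le s$.

*Proof:* Use the plan, the block $B$ and the map $\phi$ from the previous proof, and write $U'=U_{j-1}$. We will repair most cut jobs instead of dropping them.

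*Classification.* For a planned job with slot sets $Y_1,\dots,Y_\eta$, let $e_0=a-1$ and $e_i=\max Y_i$. Its $i$th *segment* is $(e_{i-1},e_i]$. The slots of this segment outside $Y_i$ are *idle*.

Call the job *long* if one of its $\eta$ subtasks has length at least $\epsilon T$. Group the long jobs by $(\theta,\eta)$. A group is *heavy* if the sum of $x_\theta(a,l)$ over it exceeds $U'/N$, and *light* otherwise. We use three facts.

- (a) The light groups form a feasible plan of usage at most $U'$, so their value is at most $F_{j-1}$.
- (b) Each long job consumes at least $\rho\epsilon T$ of the $KCT$ available resource-slots. So long jobs have total weight $O(C/\epsilon)$.
- (c) By (b), the types that have a heavy group have total rate $O(C/(\epsilon U'))$.

*Dropped jobs.* Drop the cut jobs in light groups. By (a), the expected loss is at most $F_{j-1}/k$.

Also drop a job if $B$ contains the first or last slot of one of its segments, or meets a segment shorter than $3\epsilon T$. The block meets a fixed interval of $y$ slots with probability at most $(y+\tau)/(\xi T)$. So this step loses $O(\epsilon)F_j$ in expectation.

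*Repair.* For every remaining cut job, $B$ lies strictly inside one segment, say segment $p$. Move the job's arrival and its slots outside $B$ by $\phi$. From now on $e_i$ denotes the moved endpoint; only $e_0,\dots,e_{p-1}$ change. Subtask $p$ now lacks at most $\tau$ slots.

The slots that subtasks keep, together with the uncut jobs, have load at most $C$. It therefore suffices to supply the missing slots with expected extra load $o(C)$. Put $M=\lceil\ln^2T\rceil$ and $I=M^N\tau$.

*Case 1: the job is not long.* Segment $p$ has at least $2\epsilon T-\tau\ge\epsilon T$ idle slots left. Take the missing slots uniformly among them. The total load deleted from any resource is at most $\tau C$. So the extra load in any slot is at most $\tau C/(\epsilon T)=o(C)$.

*Case 2: the job is in a heavy group, and some segment $q$ originally had at least $I$ idle slots.* Assume $q\ge p$; the other case is its mirror image. We pass the deficit along the chain to segment $q$.

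Put $d_i=M^{i-p+1}\tau$ for $p-1\le i<q$. For $p<i\le q$, subtask $i$ gives up its slots up to $e_{i-1}+d_{i-1}$. Every subtask $i\in[p,q]$ then lacks at most $d_{i-1}$ slots.

For $p\le i<q$, subtask $i$ takes its missing slots uniformly from $(e_i+d_{i-1},\,e_i+d_i]$. This range has $(M-1)d_{i-1}$ slots. Subtask $q$ takes its missing slots uniformly from the remaining idle slots of its segment, using only those after $e_{q-1}+d_{q-1}$ if $q>p$. At least $I-d_{q-1}\ge(M-1)d_{q-1}$ such slots exist.

For $p\le i<q$, subtask $i$ ends by slot $e_i+d_i$ and subtask $i+1$ starts after it. So the schedule respects precedence and stays within the moved span. The job newly takes any given slot with probability at most $1/(M-1)$. By (b), the extra load is $O(C/(\epsilon M))=o(C)$.

*Case 3: the job is in a heavy group, and every segment originally had fewer than $I$ idle slots.* Subtask $p$ takes its missing slots from $(e_p,e_p+\tau]$. Each later subtask $i$ gives up its slots up to $e_{i-1}+\tau$ and replaces them from
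$$(\max\{e_i,\ e_{i-1}+\tau\},\ e_i+\tau].$$
This range has $\min\{\tau,e_i-e_{i-1}\}$ slots, which is at least the number given up. The job ends by $e_\eta+\tau$. This meets its deadline, which moved by $\tau$ with its arrival. We drop the job if $e_\eta+\tau>T$.

For $i\ge p$, the endpoint $e_i$ exceeds $a-1+|Y_1|+\dots+|Y_i|$ by less than $NI$, where $a$ is the original arrival slot. Every new slot lies in some $(e_i,e_i+\tau]$. Hence, for a given type, only $O(I)$ arrival slots can produce a new slot at a given time. By (1b), (c) and (2), the extra load is $O(IC/(\epsilon U'))=o(C)$.

Likewise, only $O(I)$ arrival slots of a group can give $e_\eta+\tau>T$. They account for an $O(I/U')=o(1)$ fraction of a heavy group's weight. All jobs in a group have the same value, so dropping them loses $o(F_j)$.

*Conclusion.* Every surviving arrival was moved by the injection $\phi$, so (1b)–(1d) hold. Average over all random choices, and scale by $1-o(1)$ to restore (1a). □

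*iv) Competitive ratio.*

*Theorem 2:* Algorithm 1 has ratio at least $1/s-o(1)$ when $\pi$ is uniform, and at least $1-1/k-o(1)$ when $\pi_s=1$. On every bounded class, it has ratio at least $1/Z-o(1)$ when $\pi_j=k^{j-s}/Z$.

*Proof:* By Lemma 2, the algorithm earns at least $(1-o(1))(F_0+\sum_j\pi_jG_j)$. By Lemma 1, $E[OPT]\le LP$. Lemma 3 gives $LP\le F_0+\sum_jG_j$ and $G_s\ge(1-1/k)LP$, which proves the first two claims.

For the third, iterate Lemma 4 and use $F_1\le G_1+F_0$:
$$LP\le(1+o(1))\Big(F_0+\sum_jk^{j-s}G_j\Big)\le(1+o(1))\,Z\Big(F_0+\sum_j\pi_jG_j\Big).\qquad\square$$

## V. LOWER BOUNDS

In this section $1/\alpha$ is not an integer, so $s\alpha<1$. Put $R=\lceil C\ln T\rceil$.

We specify types by their rates and assign any unused rate to a worthless unit job. All demands are 0 or 1, and a job *holds* the resources on which its current demand is 1. A job's whole value sits on its last subtask, so only completed jobs count. A type is *rigid* if its window equals its total length. A completed rigid job runs without interruption from its arrival.

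For a rigid type of rate $C/w$ and a period $L\ge w$, the *periodic plan* accepts all arrivals in $(hL,hL+w]$ for $0\le h<k$. Its weight is $kC$, and any $L$ consecutive arrival slots carry weight at most $C$.

### A. Single Containers

*Theorem 3:* With $K=N=1$ and unit demands, every committed algorithm has ratio at most $1-\frac1k+\frac1{ks}+o(1)$.

*Proof:* For $j\in[s]$, let $w_j$ be the least integer that is at least $\lceil2C/\lambda\rceil R^{j-1}$ and is congruent to $T+1$ modulo $k$. Then $w_s=o(T)$. Type $j$ is rigid, with length $L_j=(T+1-w_j)/k\le D$, rate $C/w_j$ and value $v_j=\lceil\ln T\rceil^j$. The rates sum to at most $\lambda$.

Let $P_j$ contain the types $1,\dots,j$. The periodic plan for type $j$ shows that $LP\ge kCv_j$ under $P_j$.

Let $y_j$ count the type-$j$ jobs admitted by slot $w_j$. All these jobs, over all $j$, run in slot $w_s$. Hence $\sum_jy_j\le C$.

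Under $P_s$, the expected number of jobs of types above $j$ in the first $w_j$ slots is $O(C/R)=o(1)$. So the inputs under $P_j$ and $P_s$ can be coupled to agree on those slots with probability $1-o(1)$. It follows that, for some $j$, we have $E[y_j]\le C/s+o(C)$ under $P_j$.

Every later type-$j$ job that completes runs in one of the slots $hL_j+w_j$ with $1\le h<k$. So there are at most $(k-1)C$ of them. In the same way, each lower type contributes at most $kC$ jobs. Thus $E[ALG]\le(k-1+1/s+o(1))Cv_j$ under $P_j$, and Lemma 1 completes the proof. □

### B. Chains of Three Containers

We now force the ratio $1/Z$. Jobs come in $s$ levels of decreasing rate. Each level offers $Q$ alternatives, and only the rarer levels reveal which alternative is compatible with them. Changing from a wrong alternative to the right one destroys the tight fit.

Assume that $\gamma=1$ or $\gamma>1/k$, and fix an integer $Q\ge2$.

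*Time scales.* Put $w_j=k\lceil2QC/\lambda\rceil R^{j-1}$ for $j\in[s]$. Choose $\Delta\in[w_s,w_s+k)$ so that $k$ divides $T+1-\Delta$. Define
$$L_j=\frac{T+1-\Delta-w_j}{k},\qquad t_{j,h}=hL_j+w_j\quad(0\le h<k).$$
Since $\Delta=o(T)$, for large $T$ we have $L_j\ge2\Delta$ and $L_j+\Delta\le D$. For $i\le j$,
$$t_{j,h}-t_{i,h}=(w_j-w_i)(1-h/k)\in[0,\Delta].\tag{3}$$

*Resources.* Consider the tree of strings over $[Q]$ of length less than $s$. Each node $\sigma$ owns $Q+1$ resources $(\sigma,0),\dots,(\sigma,Q)$. So $K=(Q+1)(1+Q+\dots+Q^{s-1})$ is a constant.

*Types.* For a node $\sigma$ of length $j-1$ and $g\in[Q]$, there is a rigid type $\langle\sigma,g\rangle$ of *level* $j$. It has length $L_j+\Delta$ and value $k^{-j}$.

- During its first $L_j$ slots it holds its *front set*. This consists of $(\sigma,0)$, $(\sigma,g)$, and all resources in the subtrees of the children $\sigma g'$ with $g'\ne g$.
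- During its last $L_j$ slots it holds its *back set* $\{(\sigma,g'):g'\in[Q],\ g'\ne g\}$.

This is a chain of three containers, of lengths $\Delta$, $L_j-\Delta$ and $\Delta$. It can complete exactly when it arrives by slot $t_{j,k-1}$.

*Distributions.* For $q\in[Q]^s$, let $\sigma_j=q_1\cdots q_{j-1}$. The distribution $P_q$ gives rate $C/w_j$ to each type $\langle\sigma_j,g\rangle$ with $j\in[s]$ and $g\in[Q]$. These rates sum to at most $\lambda$. Call such a job *right* if $g=q_j$, and *wrong* otherwise.

Right types of different levels use disjoint resources. Each holds each of its resources for $L_j$ consecutive slots. Their periodic plans can therefore be combined, which gives
$$LP\ge\sum_{j=1}^skC\cdot k^{-j}=CZ.\tag{4}$$

*Lemma 5:* In any feasible schedule for an input from $P_q$, let $y_j$ count the completed right jobs of level $j$ that arrive by slot $w_j$. The total value is at most $C+\sum_jy_j$.

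*Proof:* Consider only completed jobs. For each $h\in\{0,\dots,k-1\}$, count the wrong level-$j$ jobs that arrive in $(t_{j,h}-\Delta,\,t_{j,h}]$. Let $z_j$ be the smallest of these $k$ counts. Put $c_0=C$ and $c_j=c_{j-1}-z_j$.

A level-$i$ job arriving in $(t_{i,h}-\Delta,t_{i,h}]$ holds its front set throughout $[t_{i,h},t_{i,h}+\Delta]$. If the job is wrong, that set contains every resource owned by $\sigma_j$, for all $j>i$. By (3), each resource of $\sigma_j$ therefore has at most $c_{j-1}$ units left for level $j$ in each slot $t_{j,h}$. Applying this to $(\sigma_s,0)$ gives $z_s\le c_{s-1}$, so $c_s\ge0$.

Now fix $j$, write $t_h=t_{j,h}$, and let $h^*$ attain the minimum defining $z_j$. We use $k-1$ capacity constraints.

- For $1\le h\le h^*$, take resource $(\sigma_j,q_j)$ in slot $t_h$. It is held by the right level-$j$ jobs arriving in $(t_{h-1},t_h]$ and by the wrong ones arriving in $(t_{h-1}-\Delta,\,t_h-\Delta]$.
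- For $h^*<h<k$, take resource $(\sigma_j,0)$ in slot $t_h$. It is held by all level-$j$ jobs arriving in $(t_{h-1},t_h]$.

These constraints cover all right jobs except the $y_j$ early ones. Since $t_0-\Delta\le0$, they cover all wrong jobs except the $z_j$ that arrive in $(t_{h^*}-\Delta,t_{h^*}]$. The number of level-$j$ jobs is thus at most
$$(k-1)c_{j-1}+z_j+y_j=kc_{j-1}-c_j+y_j.$$
Multiply by $k^{-j}$ and sum over $j$. The terms in $c_j$ telescope to $c_0-k^{-s}c_s\le C$. □

*Theorem 4:* Let $\gamma=1$ or $\gamma>1/k$. For every integer $Q\ge2$, there is a bounded class with $N=3$ and 0/1 demands on which every online algorithm has ratio at most $(1+s/Q)/Z+o(1)$.

*Proof:* Draw $q$ uniformly. With probability at least $1-2QC/R=1-o(1)$, no job of level above $j$ arrives by slot $w_j$. This event is independent of $q$. Given the event and $\sigma_j$, the input up to slot $w_j$ is independent of $q_j$.

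Every job counted by $y_j$ holds $(\sigma_j,0)$ in slot $w_j$. At most $C$ level-$j$ jobs do so, and the algorithm has chosen them by that slot. Under the conditioning above, each is right with probability $1/Q$. Hence $E[y_j]\le C/Q+o(C)$.

By Lemma 5, some $q$ has $E[ALG]\le(1+s/Q+o(1))C$. By (4) and Lemma 1, every $q$ has $E[OPT]\ge(1-o(1))CZ$. □

### C. Long Chains

Lemma 4 fails without boundedness. In the next construction, rare jobs use their slack to start simultaneously. They acquire and release many resources in sequence, so a few pauses cannot avoid a conflict.

*Theorem 5:* Let $k\ge2$, $\gamma>1/k$ and $\alpha<1/2$. On chains of arbitrary length with $K\le T$, every online algorithm has ratio at most $1-1/k+o(1)$.

*Proof:* Put $Q=\lceil\ln T\rceil$, $w=\lceil2QC/\lambda\rceil$ and $v=wR$. Choose $W\in[Qv,Qv+k)$ so that $L=(T+2-W-w)/k$ is an integer, and let $t_h=hL+w$. Since $\alpha<1/2$, we have $QW=o(T)$.

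The resources are the pairs $(g,\kappa)$ with $g\in[Q]$ and $0\le\kappa<W$. Each job below has value 1 and is a chain of unit-length subtasks, numbered $u=1,2,\dots$.

- *Starter $g$* is rigid and has $L+W+w-1$ subtasks. It holds $(g,\kappa)$ when $\kappa<u\le\kappa+L$. For $g'\ne g$, it holds $(g',\kappa)$ when $\kappa<u\le\kappa+L+w$.
- *Follower $g$* has $L+W-1$ subtasks and a window that is $v$ slots longer. It holds $(g,\kappa)$ when $\kappa<u\le\kappa+L$.

All windows have length $T/k+o(T)\le D$. For $q\in[Q]$, the distribution $P_q$ contains every starter at rate $C/w$, and follower $q$ at rate $C/v$. These rates sum to at most $\lambda$.

*A plan of value $kC$.* Accept starter $q$ in the slots $[1,w]$. For $1\le h<k$, accept the followers arriving in $(t_h-v,t_h]$ and run them without interruption from slot $t_h$. Each of these $k$ batches has weight $C$.

The starters release $(q,\kappa)$ before slot $t_1+\kappa$, and batch $h$ of followers holds it during $[t_h+\kappa,t_{h+1}+\kappa)$. Only the starters use other resources, and the last batch ends in slot $T$. So $LP\ge kC$.

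*Marked pairs.* Mark resource $(q,\kappa)$ in slot $t_h+\kappa$, for every $\kappa$ and $1\le h<k$. This gives $(k-1)W$ marked pairs. Call a job *exceptional* if it arrives by slot $w$ and is starter $q$ or a follower. We claim that every other completed job of value 1 occupies at least $W-v$ marked pairs.

Fix such a job and a value of $\kappa$. Let $y+\kappa$ and $z+\kappa$ be the first and last slots in which the job holds $(q,\kappa)$. Then $z-y+1\ge L$. At least $L+W-2-\kappa$ subtasks follow subtask $\kappa+1$, so $y\le T-L-W+2=t_{k-1}$. Also $z\ge t_1$, because the job either arrives after slot $w$ or holds the resource for $L+w$ slots.

Hence $[y,z]$ contains some $t_h$ with $1\le h<k$. The job occupies the marked pair in slot $t_h+\kappa$ unless it is idle then. These slots differ for different $\kappa$, since $W\le L$. The job is idle in at most $v$ slots of its window, which proves the claim. So at most $(k-1)CW/(W-v)=(k-1+o(1))C$ such jobs complete.

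*Exceptional jobs.* Draw $q$ uniformly. The expected number of followers by slot $w$ is $C/R=o(1)$. If none arrives, the input so far is independent of $q$. At most $C$ starters run in slot $w$, since they all hold $(1,0)$. The expected number of completed exceptional jobs is therefore at most $C/Q+o(C)=o(C)$.

Thus some $q$ has $E[ALG]\le(k-1+o(1))C$, and Lemma 1 completes the proof. □

### D. Discussion

*Corollary 1:* Suppose that $1/\alpha$ is not an integer, and that $\gamma=1$ or $1/\gamma$ is not an integer. The following hold both for committed algorithms and for all online algorithms.

1. On chains of arbitrary length with $K\le T$, the optimal ratio tends to $\max\{1-1/k,\,1/s\}$.
2. The largest ratio that is asymptotically achievable on every bounded class is $1/Z$.

*Proof:* Theorem 2 achieves both values. Theorem 4, with $Q$ arbitrarily large, matches the second. It also matches the first when $k=1$, since then $Z=s$. When $s=1$, the first value is 1. When $k,s\ge2$, it is $1-1/k$ and Theorem 5 applies. □

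TABLE II: Optimal Limiting Ratios (Bounded Classes; Arbitrary Chains)

| | $\alpha>\frac12$ | $\frac13<\alpha<\frac12$ | $\frac14<\alpha<\frac13$ |
|---|---|---|---|
| $\gamma=1$ | 1; 1 | 1/2; 1/2 | 1/3; 1/3 |
| $\frac12<\gamma<1$ | 1; 1 | 2/3; 1/2 | 4/7; 1/2 |
| $\frac13<\gamma<\frac12$ | 1; 1 | 3/4; 2/3 | 9/13; 2/3 |

The hard instances tune job lengths to the horizon, and they need windows of length $\Omega(T)$. Indeed, Algorithm 1 with $\pi_s=1$ does not depend on $\gamma$ and loses at most $1/k+o(1)\le\gamma+o(1)$. When $D=o(T)$, every fixed $\alpha>0$ therefore gives ratio $1-o(1)$.

## VI. CONCLUSION

For chain jobs, the linear capacity requirement of [13] can be replaced by $(\lambda T)^\alpha$ for any $\alpha>1/2$. No exponent below $1/2$ suffices when windows may be a fixed fraction of the horizon. Below that threshold we determined the optimal limiting ratio, apart from boundary values of $\alpha$ and $\gamma$. Those boundary values remain open. So does the exact ratio for a given small number of resources: for committed algorithms with single unit-demand containers on one resource and $k,s\ge2$, our bounds place it between $1/Z$ and $1-1/k+1/(ks)$.

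## APPENDIX

### Proof of Lemma 2

*The small pool.* The plan in line 3 has load at most $\lambda\tau_1\le\epsilon C$, by (2). The best value available to a job of a given type does not increase with its arrival slot. So this plan has the largest value among all plans of usage at most $\tau_1$, and that value is at least $F_0$. By Lemma 1, the small pool earns at least $(1-o(1))F_0$.

*The main pool.* With probability $1-o(1)$, at least $2m$ jobs arrive by slot $\tau_j$. This event is independent of their types, and we condition on it. Write $U=U_j$ and $S_i=\{\theta_1,\dots,\theta_i\}$, regarded as a multiset. By (2), $\lambda U/m=O(CT^{-\delta})$.

Later arrivals are independent of the sample. Given the sample, line 6 follows the plan
$$\hat x_\theta=\frac1m\sum_{i=m+1}^{2m}x_\theta^{S_{i-1}\cup\{\theta\}}.$$
We bound its load and its value under $P$.

*Load.* Suppose that variables $X_i\in[0,1]$ are revealed sequentially, with conditional means $\mu_i$. For every real $u$ and $y>0$,
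$$\Pr\Big[u\sum_iX_i-(e^u-1)\sum_i\mu_i>y\Big]\le e^{-y}.\tag{5}$$
This follows from Markov's inequality, since the conditional mean of $e^{uX_i}$ is at most $\exp((e^u-1)\mu_i)$.

Fix $\kappa$ and $t$. For $m<i\le2m$, put
$$X_i=\frac1U\sum_{a,l}f_l^\kappa(t)\,x^{S_i}_{\theta_i}(a,l)\in[0,1].$$

First reveal the sample backwards. The data $S_i,\theta_{i+1},\dots,\theta_{2m}$ determine $X_{i+1},\dots,X_{2m}$. Given these data, $\theta_i$ is uniform in $S_i$. Feasibility of $x^{S_i}$ thus bounds the conditional mean of $X_i$ by $(1-5\epsilon)C/(\lambda U)$.

Next reveal the sample forwards, and let $\bar\mu_i=E[X_i\mid\theta_1,\dots,\theta_{i-1}]$. The load of $\hat x$ under $P$ equals $(\lambda U/m)\sum_i\bar\mu_i$.

Apply (5) with $y=\ln^2T$, backwards with $u=\epsilon$ and forwards with $u=-\epsilon$. Except with probability $2e^{-y}$,
$$(1-e^{-\epsilon})\sum_i\bar\mu_i\le\epsilon\sum_iX_i+y\le(e^\epsilon-1)\frac{m(1-5\epsilon)C}{\lambda U}+2y.$$
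The load is then at most
$$e^\epsilon(1-5\epsilon)C+O\Big(\frac{y\lambda U}{\epsilon m}\Big)\le(1-3\epsilon)C.$$
By a union bound, this holds for all $\kappa$ and $t$ except with probability $T^{-\omega(1)}$.

*Value.* Apply the same two conditionings to the value that $x^{S_i}$ obtains from $\theta_i$. They show that the expected value of $\hat x$ under $P$ is the average, over $i$, of the expected optimum of the sample LP on $S_i$.

Scale an optimal plan for $G_j$ by $1-7\epsilon$, and evaluate it on the empirical distribution of $S_i$. Each sample contributes load at most $\lambda U/m\le\epsilon C$. For $h\le i$, let $A_h$ be the event that the samples other than $\theta_h$ contribute at most $(1-6\epsilon)C$ to every constraint. By the Chernoff bound, $\Pr[A_h]=1-o(1)$.

The event $A_h$ is independent of $\theta_h$, and it implies that the scaled plan is feasible for the sample LP. Count the value of $\theta_h$ only on $A_h$, and sum over $h$. This shows that the expected sample optimum is at least $(1-o(1))G_j$. The same bound therefore holds for the expected value of $\hat x$.

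Finally, $\hat x$ always satisfies (1c) and (1d) and has load at most $\lambda T$. Its value is therefore always at most $(1+\lambda T)G_j$. Discarding the samples on which the load bound fails loses only $o(G_j)$. On all other samples, Lemma 1 applies with $C'=(1-3\epsilon)C$. So the main pool earns at least $(1-o(1))G_j$ in expectation. □
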